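\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,geometry,hyperref}
\usepackage[T1]{fontenc}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\newtheorem{example}{Example}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}

\title{The Ratio of Extended Justified Representation:\\ Lotteries Fully Represent a Quarter of Every Cohesive Group in Expectation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Extended justified representation (EJR) promises $\ell$ approved winners to \emph{one} member of every $\ell$-cohesive group. Tao, Zhang, and Zhou proposed counting the members who receive this full entitlement, and left the study of the corresponding \emph{fraction} open. A single committee of size $k$ can guarantee only a $\Theta(1/k)$ fraction. We show that every approval election has a lottery over size-$k$ committees that fully represents, in expectation, at least a quarter of every $\ell$-cohesive group, for all $\ell$ simultaneously. This follows from a stability theorem for arbitrary monotone preferences and subadditive costs. Under a suitable lottery, for any coalition and affordable alternative fixed before the draw, an expected quarter of the coalition gains nothing by deviating. The constant $1/4$ is optimal in this general model. For cohesive groups, we show that the optimal constant lies between $1/4$ and $1/2$.

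For every fixed $\varepsilon>0$, we achieve the fraction $1/4-\varepsilon$ for cohesive groups in polynomial time. The algorithm uses a polynomial-size family of candidate sets that approximately serves every cohesive group. We also determine the order of the best guarantee when each committee in the lottery must itself satisfy JR, PJR, or EJR. It is $\Theta(1)$, $\Theta(1/\sqrt{k})$, and $\Theta(1/k)$, respectively.
\end{abstract}

\section{Introduction}
An approval-based committee election consists of a set $N$ of $n$ voters, a set $C$ of $m$ candidates, a ballot $A_i\subseteq C$ for each voter $i$, and a committee size $k\le m$. We write $u_i(X)=|A_i\cap X|$ for $X\subseteq C$, and $q=n/k$ for the number of voters per seat. A group $S\subseteq N$ is \emph{$\ell$-cohesive} if $|S|\ge\ell q$ and its members approve at least $\ell$ common candidates. We call $\ell$ the \emph{level} of the group. A member $i$ is \emph{fully represented} by a committee $W$ if $u_i(W)\ge\ell$. The standard proportionality axioms protect cohesive groups as follows.

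\begin{definition}[JR, PJR, and EJR \cite{JR,PJR}]
A size-$k$ committee $W$ satisfies \emph{extended justified representation} (EJR) if, for all $\ell\in[k]$, each $\ell$-cohesive group has a fully represented member. It satisfies \emph{justified representation} (JR) if this holds for $\ell=1$. It satisfies \emph{proportional justified representation} (PJR) if $|W\cap\bigcup_{i\in S}A_i|\ge\ell$ for all $\ell\in[k]$ and all $\ell$-cohesive groups $S$.
\end{definition}

EJR implies PJR, which implies JR. Even EJR is met once a single member of each group is fully represented. Tao, Zhang, and Zhou~\cite{TZZ} therefore introduced the \emph{EJR degree}, the smallest number of fully represented members in any cohesive group. One of their motivations is stability: a lone satisfied member is unlikely to stop a group from breaking away. They proved that the maximum degree is NP-hard to approximate within $(1/k)^{1-\varepsilon}$, and they proposed the version with fractions in place of numbers as future work.

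A single committee cannot guarantee a large fraction.

\begin{example}\label{ex:one}
Let $k\ge2$, $m=k+1$, and $n=k^2$. One voter approves all candidates. Each candidate has $k-1$ further supporters who approve nobody else. The $k$ supporters of each candidate form a $1$-cohesive group. Every committee omits a candidate, and represents only a $1/k$ fraction of that candidate's group.
\end{example}

If the omitted candidate is chosen uniformly at random, every voter in this example is represented with probability at least $k/(k+1)$. Can a lottery always fully represent a constant fraction of every cohesive group? Such a lottery must serve overlapping groups of all levels with $k$ seats in every draw. An efficient rule faces a further obstacle: cohesive groups are bicliques in the approval graph, and even checking EJR is coNP-complete~\cite{JR}. We show that such a lottery always exists and can be sampled in polynomial time.

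\subsection{Our New Notions}
\paragraph{The EJR ratio of a lottery.}
We identify a lottery with a random committee $W$. A single committee is a special case.

\begin{definition}[EJR ratio]
A lottery over size-$k$ committees \emph{achieves EJR ratio $\rho$} if, for every $\ell\in[k]$ and every $\ell$-cohesive group $S$,
\[
\E\,\big|\{i\in S:u_i(W)\ge\ell\}\big|\ge\rho|S|.
\]
\end{definition}

A voter with $\ell-1$ approved winners contributes nothing to this count. The probabilities can also be read as the shares of time for which rotating committees hold office. No committee has EJR degree above $\lceil q\rceil$ when a cohesive group exists. Hence ratio $\rho$ gives each group, in expectation, at least $\rho$ times the maximum EJR degree. The expectation is taken separately for each group, so this does not conflict with the hardness result of~\cite{TZZ}.

\paragraph{From cohesive groups to all coalitions.}
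The stability question makes sense in the much more general model of Jiang, Munagala, and Wang~\cite{JMW}. A \emph{monotone instance} has $n$ voters and a finite candidate set $C$. Each voter $i$ has a complete and transitive preference $\succeq_i$ over subsets of $C$, with $T'\succeq_iT$ whenever $T\subseteq T'$. Each set has a cost $s(T)$, where $s(\emptyset)=0$, $s(T)>0$ for $T\ne\emptyset$, and $s(T\cup T')\le s(T)+s(T')$. A set is \emph{feasible} if its cost is at most $1$. A \emph{deviation} is a pair $(S,T)$ with $S\subseteq N$, $\emptyset\ne T\subseteq C$, and $|S|\ge s(T)n$.

\begin{definition}[Stability ratio]
A lottery over feasible sets \emph{achieves stability ratio $\rho$} if every deviation $(S,T)$ satisfies
\[
\E\,\big|\{i\in S:W\succeq_iT\}\big|\ge\rho|S|.
\]
\end{definition}

A single outcome has positive stability ratio exactly when it is in the core. Approval elections are the case in which $s(T)=|T|/k$ and voters compare sets by $u_i$. There we fill any empty seats arbitrarily, which harms none of the properties considered here. Stability ratio $\rho$ then implies EJR ratio $\rho$: take $T$ to be $\ell$ common candidates of $S$.

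\paragraph{Fixed versus adaptive coalitions.}
Our coalitions are fixed before the draw. A \emph{stable lottery}~\cite{CJMW} instead keeps the expected number of \emph{all} voters who prefer $T$ to $W$ below $s(T)n$. One might try to obtain a constant ratio by improving this bound to $c\cdot s(T)n$ for a constant $c<1$. This is impossible even for approval ballots. Let $n=k$ be a perfect square. Let $\sqrt k$ voters approve only a candidate $d$, and let the rest approve a set of $k$ other candidates. The bound for $\{d\}$ forces $\Pr[d\in W]\ge1-1/\sqrt k$. The bound for the other $k$ candidates then forces $c\ge(1-1/\sqrt k)^2$.

\subsection{Our Technical Contributions}
\begin{itemize}
\item Every monotone instance has a lottery with stability ratio $1/4$, and no larger constant is possible in that model (Theorems~\ref{thm:quarter} and~\ref{thm:tight}). If only deviations of cost at most $\alpha$ are considered, the optimal constant tends to $1/e$ as $\alpha\to0$.
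\item In particular, every approval election has a lottery with EJR ratio $1/4$. We do not determine the optimal constant for the EJR ratio. We show that it is at most $1/2$, and that $1/2$ is the optimal constant when one prescribed level is considered at a time (Proposition~\ref{prop:half}).
\item For every fixed $\varepsilon>0$, a polynomial-time randomized rule achieves EJR ratio $1/4-\varepsilon$ (Theorem~\ref{thm:alg}). Its running time is $\mathrm{poly}(n)\cdot m^{O(1/\varepsilon^3)}$. In the same time, we can deterministically find \emph{two} committees such that a $1/3-\varepsilon$ fraction of every cohesive group is fully represented by at least one of them (Theorem~\ref{thm:two}).
\item The committees drawn by these lotteries need not satisfy the usual axioms. We determine, up to constant factors, the best EJR ratio when each drawn committee must satisfy JR, PJR, or EJR (Theorem~\ref{thm:expost}). The three axioms give three different orders, as Table~\ref{tab} shows.
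\end{itemize}

\begin{table}[h]
\centering
\begin{tabular}{lcc}
\toprule
Outcome & Always achievable & Upper bound\\
\midrule
One committee & $1/(k+1)$ (known) & $1/k$\\
Lottery over EJR committees & $1/(k+1)$ (known) & $6/(k-1)$\\
Lottery over PJR committees & $1/(8\sqrt k)$ & $3/\sqrt k$\\
Lottery over JR committees & $1/28$ & $1/2+2/(k+1)$ for odd $k$\\
Any lottery & $1/4$ & $1/2+2/(k+1)$ for odd $k$\\
\bottomrule
\end{tabular}
\caption{The best worst-case EJR ratio for committee size $k\ge5$.}
\label{tab}
\end{table}

\subsection{Further Related Work}
The best earlier guarantee on the fully represented fraction that we know of is $1/(k+1)$. It follows from EJR with the Droop quota, which Proportional Approval Voting and its local-search variant satisfy~\cite{Janson,CE}. Becker, Greger, and Peters~\cite{BGP} recently proved that the core of an approval election is nonempty, also with the Droop quota. Their result gives stability ratio $1/(k+1)$.

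Full representation of \emph{all} members may be impossible~\cite{JR,IR}, and deciding whether it is possible is $\Theta_2^p$-complete~\cite{AT}. Chingoma et al.~\cite{CGLM} study optimization versions in which one winner per voter suffices. The proportionality degree~\cite{Skowron} concerns a group's average utility, and the best-of-both-worlds guarantees of~\cite{BoBW} concern expected utilities. Neither counts the members who reach $\ell$ winners.

The closest work on lotteries is by Cheng et al.~\cite{CJMW}, who found stable lotteries for approval and ranked ballots, and by Jiang et al.~\cite{JMW}, who found $2$-approximately stable lotteries for monotone instances. From these papers we take the plan of applying the minimax theorem, sampling the opponent's deviations, and summing along each voter's ranking. The rounding in~\cite{JMW} handles sets of cost at most $1/2$, and selects from a family of mass $x$ with probability at least $1-e^{-x/2}$. The optimal constant needs our Proposition~\ref{prop:round}, which handles all feasible sets and gives probability $x/2$ for $x\le1$. For the coalition $S=N$ alone, a maximal lottery~\cite{Fishburn} achieves ratio $1/2$.

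The voter weights in our algorithm are similar in spirit to the prices in Lindahl equilibria with ordinal preferences; see~\cite{SNL}. Describing a large structure by a few greedily chosen elements is the idea behind the container method of Kleitman and Winston~\cite{KW}. Other standard ingredients are credited where we use them.

\section{Existence of Lotteries with a Constant Ratio}
We first prove a rounding statement that does not involve voters. We then derive the stability theorem and show that its constant is optimal.

\subsection{Rounding under a Hard Budget}
\begin{proposition}\label{prop:round}
Let $O$ be a finite set of items with sizes $s(o)\in(0,1]$ and masses $\nu(o)\ge0$ such that $\sum_o s(o)\nu(o)\le1$. Write $\nu(R)=\sum_{o\in R}\nu(o)$.
\begin{enumerate}
\item There is a random set $F\subseteq O$, always of total size at most $1$, such that
\[
\Pr[F\cap R\ne\emptyset]\ge\tfrac12\min\{\nu(R),1\}\qquad\text{for all }R\subseteq O.
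\]
\item If all sizes are at most $\alpha<1$, there is such a random set with the bound $(1-\alpha)(1-e^{-\nu(R)})$ instead.
\end{enumerate}
\end{proposition}

\begin{proof}
Place the items on $[0,\infty)$ as consecutive half-open intervals of lengths $\nu(o)$, in nonincreasing order of size. Let $f(t)$ be the size of the item at $t$, and let $f(t)=0$ beyond the last item. Then $f$ is nonincreasing and $\int_0^\infty f\le1$.

To \emph{sample from $t_0$ at rate $\lambda>0$}, cut $[t_0,\infty)$ into cells of length $1/\lambda$. Choose an independent uniform point in each cell, and take the items containing these points. As in the rounding of Shmoys and Tardos~\cite{ST}, the item from each cell after the first has size at most the average of $f$ over the preceding cell. The total size is therefore at most
\begin{equation}\label{eq:size}
f(t_0)+\lambda\int_{t_0}^\infty f.
\end{equation}
A subset of $[t_0,\infty)$ of length $y$, with length $y_j$ in the $j$th cell, contains no chosen point with probability $\prod_j(1-\lambda y_j)\le e^{-\lambda y}$.

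For Part 2, sample from $0$ at rate $1-\alpha$. The total size is at most $1$ by~\eqref{eq:size}, and $1-e^{-(1-\alpha)x}\ge(1-\alpha)(1-e^{-x})$ by concavity.

For Part 1, let $\sigma=\int_0^2f$ and $\phi=f(2)$, so that $2\phi\le\sigma\le1$. Choose $t$ uniformly from $[0,2)$, and take the item at $t$ if there is one. If $\sigma=1$, all the intervals lie in $[0,2)$, and we take an item of $R$ with probability $\nu(R)/2$. So suppose $\sigma<1$, and define
\[
\lambda(t)=\frac{1-\phi-f(t)}{1-\sigma},\qquad \Lambda=\frac{1-2\phi}{1-\sigma}\ge1.
\]
If $\lambda(t)>0$, we additionally sample from $2$ at rate $\lambda(t)$. By~\eqref{eq:size}, the total size is then at most $f(t)+\phi+\lambda(t)(1-\sigma)=1$. Note that $\lambda(t)\le\Lambda$ on $[0,2)$, and that
\begin{equation}\label{eq:deficit}
\int_0^2\big(\Lambda-\lambda(t)\big)\,dt=\frac{\sigma-2\phi}{1-\sigma}=\Lambda-1.
\end{equation}

Fix $R$, and choose a subset $I$ of the union of its intervals with length $\min\{\nu(R),1\}$. Let $x$ and $y$ be the lengths of $I\cap[0,2)$ and $I\cap[2,\infty)$. The set $D=[0,2)\setminus I$ has length $2-x\ge1+y$. Given $t\in D$ with $\lambda(t)>0$, the additional sample meets $I$ with probability at least
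\[
1-e^{-\lambda(t)y}\ge\frac{\lambda(t)y}{1+\lambda(t)y}\ge\frac{\lambda(t)y}{1+\Lambda y}.
\]
The last expression is also a valid lower bound when $\lambda(t)\le0$. By~\eqref{eq:deficit},
\[
\int_D\lambda(t)\,dt\ge\Lambda(1+y)-(\Lambda-1)=1+\Lambda y.
\]
Consequently,
\[
\Pr[F\cap R\ne\emptyset]\ge\frac x2+\frac12\cdot\frac{y}{1+\Lambda y}\int_D\lambda(t)\,dt\ge\frac{x+y}2.\qedhere
\]
\end{proof}

\subsection{The Stability Guarantee}
\begin{theorem}\label{thm:quarter}
Every monotone instance has a lottery over feasible sets such that, for every $S\subseteq N$ and every nonempty feasible $T$,
\[
\E\,\big|\{i\in S:W\succeq_iT\}\big|\ge\frac{|S|}2-\frac{s(T)n}4.
\]
In particular, this lottery achieves stability ratio $1/4$. For each $\alpha\in(0,1)$, there is also a lottery that achieves ratio $(1-\alpha)/e$ on all deviations with $s(T)\le\alpha$.
\end{theorem}

\begin{proof}
For the first claim, let $\psi(x)=x/2$, and let $O$ be the set of pairs $(S,T)$ with $S\subseteq N$ and $0<s(T)\le1$. For the second, let $\psi(x)=(1-\alpha)(1-e^{-x})$, and require $0<s(T)\le\alpha$ instead. We may assume $O\ne\emptyset$. In both cases put
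\[
a=\psi(1),\qquad b=\int_0^1\big(a-\psi(x)\big)\,dx\ge0.
\]
Consider the finite zero-sum game in which the maximizer chooses a feasible $W$, the minimizer chooses $(S,T)\in O$, and the payoff is
\[
G(W;S,T)=\big|\{i\in S:W\succeq_iT\}\big|-a|S|+b\,s(T)n.
\]
We show that its value is nonnegative. By the minimax theorem, it suffices to answer each distribution on $O$ with a random $W$ of nonnegative expected payoff.

Scale the given distribution to masses $\nu$ with $\sum_{(S,T)}\nu(S,T)s(T)=1$. Give $(S,T)$ the size $s(T)$, and draw $F$ from the relevant part of Proposition~\ref{prop:round}. Let $W$ be the union of the sets $T$ occurring in $F$. It is feasible by subadditivity.

Fix a voter $i$. List the pairs whose coalition contains $i$ as $(S_1,T_1),(S_2,T_2),\dots$, with $T_1\succeq_iT_2\succeq_i\cdots$. Let $x_j$ be the total mass of the first $j$ pairs, with $x_0=0$. If $F$ contains one of these $j$ pairs, then $W\succeq_iT_j$ by monotonicity. This has probability at least $\psi(\min\{x_j,1\})$. The function $g(x)=a-\psi(\min\{x,1\})$ is nonnegative and nonincreasing, so
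\[
\sum_j\nu(S_j,T_j)\big(a-\Pr[W\succeq_iT_j]\big)\le\sum_j(x_j-x_{j-1})g(x_j)\le\int_0^\infty g=b.
\]
Summing over the voters gives $\sum_{(S,T)}\nu(S,T)\,\E\,G(W;S,T)\ge-bn+bn=0$, as required.

Thus some lottery satisfies $\E\,|\{i\in S:W\succeq_iT\}|\ge a|S|-b\,s(T)n$ for all $(S,T)\in O$. In the first case, $a=1/2$ and $b=1/4$. If $(S,T)$ is a deviation, the bound is at least $(a-b)|S|=|S|\int_0^1\psi$. This integral equals $1/4$ in the first case and $(1-\alpha)/e$ in the second.
\end{proof}

\begin{corollary}
Every approval election has a lottery over size-$k$ committees under which, for all $\ell$, every $\ell$-cohesive group $S$ has at least $|S|/2-\ell q/4\ge|S|/4$ fully represented members in expectation.
\end{corollary}

\subsection{Upper Bounds}
The next theorem with $r=2$ shows that $1/4$ is the optimal stability ratio. Since $(1-1/r)^r<1/e$ for all $r\ge2$, it also shows that the bound $(1-\alpha)/e$ is tight as $\alpha\to0$.

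\begin{theorem}\label{thm:tight}
For every integer $r\ge2$ and every $\eta>0$, there is a monotone instance in which every lottery admits a deviation $(S,T)$ with $s(T)\le1/r+\eta$ and
\[
\E\,\big|\{i\in S:W\succeq_iT\}\big|\le\big((1-1/r)^r+\eta\big)|S|.
\]
The instance can be chosen to have $s(T)=|T|/k$ for an integer $k$. Alternatively, it can be chosen to have additive costs and additive utilities.
\end{theorem}

\begin{proof}
Let $k=r\ell-1$ and $\gamma=\ell/k$, and let $M$ be a multiple of $k$. The candidates form $M$ disjoint slates $T_1,\dots,T_M$ of size $\ell$, and $s(T)=|T|/k$. There is one voter for each ranking of the slates. She judges a set by the best complete slate in it, and ranks sets with no complete slate last. Let $S_j$ consist of the voters who put $T_j$ in their first $\gamma M$ positions. Then $|S_j|=\gamma n$, so $(S_j,T_j)$ is a deviation.

A feasible set $W$ contains at most $r-1$ complete slates. If $T_j$ is not one of them, the fraction of $S_j$ that ranks $T_j$ above all of them is at least
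\[
\frac1{\gamma M}\sum_{p=1}^{\gamma M}\frac{\binom{M-p}{r-1}}{\binom{M-1}{r-1}}
\ \xrightarrow{M\to\infty}\ \frac1\gamma\int_0^\gamma(1-t)^{r-1}dt=\frac{1-(1-\gamma)^r}{r\gamma}.
\]
These voters strictly prefer $T_j$ to $W$. As $\ell\to\infty$, we have $\gamma\to1/r$, and the limit above tends to $1-(1-1/r)^r$. Choose $\ell$ large and then $M$ large. For every feasible $W$, the fraction of $S_j$ that weakly prefers $W$ to $T_j$, averaged over $j\in[M]$, is then at most $(1-1/r)^r+\eta$. The same holds in expectation for every lottery, so some $j$ gives the required deviation.

For the additive version, replace each slate by one candidate of cost $\gamma$. A voter has utility $2^{-p}$ for the candidate in her $p$th position. She again prefers a candidate to any set of lower-ranked ones, so the same argument applies.
\end{proof}

For cohesive groups we have the following bound, which is tight for one level at a time.

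\begin{proposition}\label{prop:half}
For every odd $k\ge3$, there is an approval election in which no lottery has EJR ratio above $1/2+2/(k+1)$, even on the groups of level $(k+1)/2$ alone. Conversely, for every approval election and every single $\ell\in[k]$, some lottery achieves ratio $1/2$ on the $\ell$-cohesive groups.
\end{proposition}

\begin{proof}
Let $k=2\ell-1$, and take $M=k(k+1)$ disjoint slates of $\ell$ candidates. For each $J\subseteq[M]$, create $k-1$ \emph{ordinary} voters who approve exactly the slates in $J$. Add $2^M$ voters who approve everything. Then $q=2^M$. Each slate has $(\ell-1)q$ ordinary supporters and $q$ others, who together form an $\ell$-cohesive group.

Suppose $W$ is disjoint from slate $j$. Pair the ordinary supporters of type $J\ni j$ with those of type $([M]\setminus J)\cup\{j\}$. The utilities in a pair sum to $2\ell-1$, so only one of the two reaches $\ell$. The fully represented fraction of this group is therefore $((\ell-1)/2+1)/\ell=1/2+1/(k+1)$. A committee meets at most $k$ slates. Hence the average of this fraction over all $M$ groups is at most $1/2+1/(k+1)+k/M$, for every committee and so for every lottery.

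For the converse, it suffices to consider groups of size exactly $h=\lceil\ell q\rceil$, by averaging over the $h$-subsets of a larger group. Take any distribution on these groups, and let $p_i$ be the probability that the group contains $i$. Draw $r=\lfloor k/\ell\rfloor$ groups independently, and elect $\ell$ common candidates of each. In a further independent group, the expected number of members who are not fully represented is at most
\[
\sum_ip_i(1-p_i)^r\le\frac n{r+1}\Big(\frac r{r+1}\Big)^r\le\frac n{2(r+1)}\le\frac h2.
\]
The minimax theorem completes the proof.
\end{proof}

\section{Polynomial-Time Algorithms for the EJR Ratio}
The game in Theorem~\ref{thm:quarter} has exponentially many strategies. For cohesive groups, we replace the deviations by a polynomial-size family of \emph{options}, and we replace the minimax step by a single greedy pass.

Throughout this section, fix $\varepsilon\in(0,1/4)$ and set
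\[
\delta=\frac1{\lceil3/\varepsilon\rceil},\qquad\kappa=\frac{1+\delta}{1-\delta}\le1+3\delta\le2.
\]

\subsection{A Polynomial-Size Family of Options}
We first spend a few seats on a \emph{base set} $W_0$. We use the greedy rule of Brill and Peters~\cite{BP} with the enlarged quota $q/\delta$. Start with $W_0=\emptyset$, and go through $\ell=k,\dots,1$. While some $c\notin W_0$ has at least $\ell q/\delta$ supporters with $u_i(W_0)<\ell$, add $c$ to $W_0$. Utilities only increase, so at the end
\begin{equation}\label{eq:base}
\big|\{i:c\in A_i,\ u_i(W_0)<\ell\}\big|<\ell q/\delta\qquad\text{for all }c\notin W_0\text{ and }\ell\in[k].
\end{equation}

We also have $|W_0|\le\delta k$. Indeed, split a unit charge for each added candidate equally among the supporters counted at that step. If a voter is last charged at level $\ell$, she is charged at most $\ell$ times, and each charge is at most $\delta/(\ell q)$. The total charge is thus at most $n\delta/q=\delta k$.

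Call a level $\ell$ \emph{small} if $\kappa\ell\le k$, and \emph{large} otherwise. An \emph{option} is a pair $o=(\ell,P)$, where $\ell\in[k]$ and $P$ is a set of at most $2/\delta^3$ candidates. It determines a candidate set $K_o$ as follows, with ties broken in a fixed way.
\begin{itemize}
\item If $\ell$ is small, let $V_o=\{i:P\subseteq A_i,\ u_i(W_0)<\ell\}$. Let $B_o$ consist of the $\lfloor(1+\delta)\ell\rfloor$ candidates with the most approvals in $V_o$, and let $K_o=W_0\cup B_o$.
\item If $\ell$ is large, let $V_o=\{i:P\subseteq A_i\}$. Let $B_o$ consist of the $k$ candidates with the most approvals in $V_o$, and let $K_o=B_o$.
\end{itemize}
The option \emph{serves} the voters $N_o=\{i:u_i(K_o)\ge\ell\}$, and its \emph{size} is $s(o)=\min\{1,\kappa\ell/k\}$. There are at most $k(m+1)^{2/\delta^3}$ options.

\begin{proposition}\label{prop:options}
The options have the following properties.
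\begin{enumerate}
\item If a set $F$ of options has total size at most $1$, then $|\bigcup_{o\in F}K_o|\le k$.
\item For every $\ell$-cohesive group $S$, some option $o$ of level $\ell$ satisfies $|S\cap N_o|\ge(1-\delta)|S|$ and $s(o)n\le\kappa|S|$.
\end{enumerate}
\end{proposition}

\begin{proof}
An option of large level has size $1$. If $F$ contains one, it contains nothing else, and the union has $k$ candidates. Otherwise $|B_o|\le(1-\delta)k\,s(o)$ for all $o\in F$. The union then has at most $\delta k+(1-\delta)k=k$ candidates. This proves Part 1.

For Part 2, every option of level $\ell$ has $s(o)n\le\kappa\ell q\le\kappa|S|$. Let $T$ be a set of $\ell$ common candidates of $S$. If $\ell$ is small and $T\subseteq W_0$, every option of level $\ell$ serves all of $S$. Otherwise we construct $o=(\ell,P)$ with $P\subseteq T$. Initialize $P$ and a threshold $\theta$ as follows.
\begin{itemize}
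\item If $\ell$ is small, let $P$ consist of one candidate of $T\setminus W_0$, and let $\theta=\delta^2|S|/2$.
\item If $\ell$ is large, let $P=\emptyset$ and $\theta=\delta(n-|S|)/2$.
\end{itemize}
While some candidate in $T$ is disapproved by more than $\theta$ voters of the current set $V_o$, add that candidate to $P$. Each addition removes more than $\theta$ voters from $V_o$, and none of them belongs to $S$.

For a small level, initially $|V_o|<|S|/\delta$ by~\eqref{eq:base}. There are therefore fewer than $2/\delta^3$ additions. Since $2/\delta^3$ is an integer, the final set has $|P|\le2/\delta^3$. For a large level, only $n-|S|$ voters can be removed, so there are at most $2/\delta$ additions. In both cases the final pair $o$ is an option. Since $P\subseteq T$, we also have $S\setminus N_o\subseteq V_o$.

If $T\subseteq B_o$, then $o$ serves all of $S$. Otherwise, some candidate of $T$ lies outside $B_o$. By the choice of $B_o$, \emph{every} candidate in $B_o$ is then disapproved by at most $\theta$ voters of $V_o$. Each voter in $S\setminus N_o$ disapproves at least $|B_o|-\ell+1$ candidates of $B_o$. Double counting gives
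\[
|S\setminus N_o|\le\frac{|B_o|\,\theta}{|B_o|-\ell+1}.
\]
For a small level, the denominator exceeds $\delta\ell$, so this is at most $(1+\delta)\theta/\delta\le\delta|S|$. For a large level, $\theta\le\delta(k-\ell)q/2$, so it is at most $\delta kq/2=\delta n/2$. This is again at most $\delta|S|$, because $|S|\ge\ell q>n/\kappa\ge n/2$.
\end{proof}

The algorithm never has to find $S$ or $T$. It enumerates all sets $P$, whether or not they come from a cohesive group.

\subsection{Algorithm for a Lottery}
Algorithm~\ref{alg} assigns masses to the options, from the highest level to the lowest. The variable $x_i$ records the total mass assigned so far to options that serve voter $i$. We write $(z)_+=\max\{z,0\}$.

\begin{algorithm}[htb]
\caption{Greedy Option Lottery}\label{alg}
\KwIn{An approval election and a parameter $\varepsilon\in(0,1/4)$}
\KwOut{A random committee $W$ of size $k$}
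Compute $W_0$ and all options, and set $x_i\gets0$ for all $i\in N$\;
\ForEach{option $o$, in nonincreasing order of level}{
$\nu(o)\gets\min\{z\ge0:\sum_{i\in N_o}(1-x_i-z)_+\le s(o)n/2\}$\;
$x_i\gets x_i+\nu(o)$ for all $i\in N_o$\;
}
Draw $F$ by Part 1 of Proposition~\ref{prop:round}\;
\Return $\bigcup_{o\in F}K_o$, filled up to size $k$\;
\end{algorithm}

\begin{theorem}\label{thm:alg}
For every $\varepsilon\in(0,1/4)$ and every approval election, Algorithm~\ref{alg} achieves EJR ratio $1/4-\varepsilon$. It runs in time $\mathrm{poly}(n)\cdot m^{O(1/\varepsilon^3)}$.\footnote{As usual, we allow draws from explicitly given rational distributions. With fair coins only, the bound holds for the expected running time.}
\end{theorem}

\begin{proof}
\emph{Feasibility.} The potential $\Phi=\frac12\sum_i(1-x_i)_+^2$ starts at $n/2$ and is never negative. Processing $o$ decreases it by
\[
\int_0^{\nu(o)}\sum_{i\in N_o}(1-x_i-z)_+\,dz\ge\nu(o)\cdot\frac{s(o)n}2,
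\]
where the inequality follows from the minimality of $\nu(o)$. Hence $\sum_os(o)\nu(o)\le1$, and Proposition~\ref{prop:round} applies. By Proposition~\ref{prop:options}, the union has at most $k$ candidates.

\emph{Ratio.} Let $S$ be $\ell$-cohesive, and let $o$ be its option from Proposition~\ref{prop:options}. Consider the values $x_i$ just after $o$ is processed. All options counted in $x_i$ serve $i$ and have level at least $\ell$. If $F$ contains any of them, then $u_i(W)\ge\ell$. Thus
\[
\Pr[u_i(W)\ge\ell]\ge\tfrac12\min\{x_i,1\}=\tfrac12-\tfrac12(1-x_i)_+.
\]
At this moment, $\sum_{i\in N_o}(1-x_i)_+\le s(o)n/2$. Summing over $S\cap N_o$, the expected number of fully represented members is at least
\[
\frac{|S\cap N_o|}2-\frac{s(o)n}4\ge\Big(\frac{1-\delta}2-\frac{1+3\delta}4\Big)|S|\ge\Big(\frac14-\varepsilon\Big)|S|.
\]

\emph{Running time.} Each mass is found by sorting the values $x_i$ and solving a linear equation whose coefficient is an integer between $1$ and $n$. A common denominator of all values therefore grows by a factor of at most $n$ per option. Bit lengths stay polynomial in $n$ and the number of options.

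In the rounding, $\lambda(t)$ depends only on the item at $t$. All sizes are at least $1/k$, so the intervals beyond $2$ have total length at most $k(1-\sigma)$. Since $\lambda(t)\le1/(1-\sigma)$, they meet at most $k+1$ cells. The rounding thus makes at most $k+2$ draws from explicit rational distributions.
\end{proof}

\subsection{Algorithm for Two Committees}
The same options show that the barrier in Example~\ref{ex:one} disappears as soon as two committees alternate.

\begin{theorem}\label{thm:two}
For every $\varepsilon\in(0,1/4)$ and every approval election, we can deterministically compute size-$k$ committees $W_1$ and $W_2$ in time $\mathrm{poly}(n)\cdot m^{O(1/\varepsilon^3)}$ with the following property. For every $\ell$ and every $\ell$-cohesive group $S$, at least $(1/3-\varepsilon)|S|$ members satisfy $\max\{u_i(W_1),u_i(W_2)\}\ge\ell$.
\end{theorem}

\begin{proof}
Scan the options in nonincreasing order of level, with all voters initially unmarked. If at least $\frac23s(o)n$ voters of $N_o$ are unmarked, select $o$ and mark all of $N_o$. The selected options have total size at most $3/2$.

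Put each selected option in its own class, and merge two classes whenever their combined size is at most $1$. At most two classes remain, since three classes with pairwise sums above $1$ have total size above $3/2$. By Proposition~\ref{prop:options}, each class fits in one committee.

Let $o$ be the option that Proposition~\ref{prop:options} gives for $S$. Just after $o$ is scanned, fewer than $\frac23s(o)n\le\frac23\kappa|S|$ voters of $N_o$ are unmarked. Every voter marked by then approves at least $\ell$ members of one of the two committees. The marked fraction of $S$ is at least $1-\delta-\frac23(1+3\delta)\ge\frac13-\varepsilon$.
\end{proof}

\section{The EJR Ratio under JR, PJR, and EJR}
We now require every committee in the lottery to satisfy an axiom $X$. Let $\rho_X(k)$ be the largest EJR ratio that such lotteries can guarantee in all approval elections with committee size $k$. This section concerns existence only.

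\begin{theorem}\label{thm:expost}
For every $k\ge5$,
\[
\rho_{\mathrm{JR}}(k)\ge\frac1{28},\qquad
\frac1{8\sqrt k}\le\rho_{\mathrm{PJR}}(k)\le\frac3{\sqrt k},\qquad
\frac1{k+1}\le\rho_{\mathrm{EJR}}(k)\le\frac6{k-1}.
\]
\end{theorem}

Core committees satisfy EJR. So randomizing over the core improves the worst-case ratio of a single committee by at most a constant factor.

\subsection{Constructions}
The lower bound for EJR is known. There is always a committee under which any set of more than $\ell n/(k+1)$ voters with $\ell$ common candidates contains a voter with $\ell$ approved winners~\cite[Theorem 1]{CE}. At most $\ell n/(k+1)\le\frac k{k+1}|S|$ members of an $\ell$-cohesive group $S$ can then lack full representation.

For JR and PJR, we mix a lottery for low levels with a lottery for high levels. Both are variants of the Greedy Cohesive Rule~\cite{PPS}.

\begin{proposition}\label{prop:low}
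Every approval election has a lottery over EJR committees that, for all $\ell$, fully represents at least a $1/(4\ell)$ fraction of every $\ell$-cohesive group in expectation.
\end{proposition}

\begin{proof}
All voters start active. For $\ell=k,\dots,1$, perform these two steps in order.
\begin{enumerate}
\item[(a)] While some set of at least $\ell q$ active voters has $\ell$ common candidates, elect these candidates and deactivate these voters.
\item[(b)] While some set of at least $(\ell-\frac12)q$ active voters has $\ell$ common candidates, elect $\ell-1$ of them, append the last one to a waiting list, and deactivate these voters.
\end{enumerate}
Suppose the list has $w$ entries at the end. Counting deactivated voters shows that at most $k-w/2$ seats are used. We can therefore elect $\lceil w/2\rceil$ entries of the list, chosen uniformly at random.

Let $S$ be $\ell$-cohesive. After Step (a) of level $\ell$, some member of $S$ is inactive. She was deactivated in that step or at a higher level, so she has $\ell$ approved winners in every draw. This proves EJR. After Step (b), fewer than $(\ell-\frac12)q\le(1-\frac1{2\ell})|S|$ members are active. Each of the others has $\ell$ approved winners with probability at least $1/2$.
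\end{proof}

\begin{proof}[Proof of the lower bounds for PJR and JR in Theorem~\ref{thm:expost}]
Fix a threshold $\tau$, and start with all voters unmarked. Go through the levels $\ell\ge\tau$ in decreasing order. While some $\ell$-cohesive group has at least half of its members unmarked, record it together with $\ell$ common candidates, and mark all its members. Denote the records by $(S_j,T_j)$, and let $\mu=|\bigcup_jS_j|/q\le k$. Record $j$ marks at least $|T_j|q/2$ new voters, so
\begin{equation}\label{eq:records}
\sum_j|T_j|\le2\mu.
\end{equation}
In each $\ell$-cohesive group with $\ell\ge\tau$, at least half of the members belong to some $S_j$ with $|T_j|\ge\ell$. A lottery that contains each $T_j$ with probability at least $p$ therefore achieves ratio $p/2$ on these groups. If there are no records, there are no such groups, and we use Proposition~\ref{prop:low} alone.

\emph{PJR.} Let $\tau=\sqrt k$. By~\eqref{eq:records}, there are at most $2\sqrt k$ records. Choose one uniformly. We extend $T_j$ to a PJR committee by the standard payment argument~\cite{PS}. Give every voter a budget of $1/q$, and let each candidate cost $1$. The members of $S_j$ share the cost of $T_j$ equally. While the supporters of an unelected candidate have at least $1$ left in total, they buy that candidate. At most $k$ candidates are bought.

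Suppose an $\ell$-cohesive group approves at most $\ell-1$ of the bought candidates in total. It has then spent at most $\ell-1$, so it can still afford one of its unelected common candidates. This contradicts termination, so PJR holds. This lottery achieves ratio $1/(4\sqrt k)$ on levels at least $\sqrt k$. Proposition~\ref{prop:low} achieves the same on the lower levels. Mixing the two equally gives $1/(8\sqrt k)$.

\emph{JR.} Let $\tau=4$, and form $H$ by taking one candidate from each $T_j$. By~\eqref{eq:records}, $|H|\le\mu/2$. Give record $j$ the weight $|T_j|$. Starting from singleton classes, merge two classes whenever their combined weight is at most $\mu/2$. At most seven classes remain, because eight would form four pairs of total weight above $2\mu$.

Choose a class uniformly. If its weight is at most $\mu/2$, let $Z$ be the union of $H$ and the sets $T_j$ in the class. Then $|Z|\le\mu$, and all $\mu q$ marked voters approve a member of $Z$. Otherwise the class is a single record $j$, and we let $Z=T_j$. In both cases, at least $|Z|q$ voters approve a member of $Z$.

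While some candidate has at least $q$ supporters who approve nobody in $Z$, add that candidate to $Z$. This preserves the last property, so $|Z|\le k$ throughout, and JR holds at the end. This lottery achieves ratio $1/14$ on levels at least $4$. Proposition~\ref{prop:low} achieves $1/12$ on the others. Mixing the two equally gives $1/28$.
\end{proof}

\subsection{Matching Upper Bounds}
\begin{proof}[Proof of the upper bounds in Theorem~\ref{thm:expost}]
Both instances have $n=k$, so $q=1$.

\emph{PJR.} Let $t=\lceil\sqrt k\rceil$. One voter $v$ approves all candidates. Split the other $k-1$ voters into $t$ parties of sizes $a_j\ge\lfloor(k-1)/t\rfloor\ge1$, and note that $a_j+1\ge k/t$. Party $j$ approves exactly its own slate of $a_j+1$ candidates, and the slates are disjoint.

Party $j$ is $a_j$-cohesive, so PJR requires $a_j$ winners from its slate. This accounts for $k-1$ seats, and at most one slate is elected completely. Under any lottery over PJR committees, some slate $j$ is therefore complete with probability at most $1/t$. Party $j$ together with $v$ is $(a_j+1)$-cohesive. Unless the slate is complete, only $v$ can be fully represented in this group. Its expected fraction is thus at most
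\[
\frac1t+\frac1{a_j+1}\le\frac1t+\frac tk\le\frac3{\sqrt k}.
\]

\emph{EJR.} Let $\ell=\lfloor(k+1)/3\rfloor\ge2$ and $L=k+1-\ell\ge2\ell$. The candidates form disjoint sets $T,T_1,T_2$ with $|T|=\ell$ and $|T_1|=|T_2|=L$. The $k$ voters are as follows:
\begin{itemize}
\item a set $X$ of $\ell-2$ voters who approve $T$;
\item a set $Y$ of $L-1$ voters who approve $T_1\cup T_2$;
\item two voters $v_1,v_2$, where $v_j$ approves $T\cup T_j$.
\end{itemize}
Suppose $T\subseteq W$. Only $L-1$ seats remain, so every voter in $Y$ has fewer than $L$ approved winners. For some $j$ we have $|W\cap T_j|\le(L-1)/2$, and then $u_{v_j}(W)\le\ell+(L-1)/2<L$. The $L$-cohesive group $Y\cup\{v_j\}$ now witnesses a violation of EJR.

Hence no EJR committee contains $T$. In the $\ell$-cohesive group $X\cup\{v_1,v_2\}$, no member of $X$ is ever fully represented. The ratio is at most $2/\ell\le6/(k-1)$.
\end{proof}

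\section{Conclusion and Future Work}
A lottery can fully represent a constant fraction of every cohesive group in expectation, while a single committee can guarantee only $\Theta(1/k)$. The underlying stability statement holds for all monotone preferences, where its optimal constant is $1/4$. For cohesive groups, any fixed constant below $1/4$ is achievable in polynomial time. A constant ratio is compatible with JR in every draw, but not with PJR or EJR.

Three questions remain open. First, is an EJR ratio of $1/2$ always achievable? By Proposition~\ref{prop:half}, a counterexample must use several levels at once. Second, can a constant stability ratio for all deviations in an approval election be achieved in polynomial time? Our options rely on the members of a group approving the same candidates. Third, the exponent of our running time is large, and a fast rule with a good constant would be useful in practice.

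\end{document}
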